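# Uniqueness of Separable Nonnegative CANDELINC: A Short Proof by Subspace Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hood & Schein (2026) showed that a nonnegative Tucker decomposition whose core has latent anchors is unique almost everywhere, provided the core's CP rank is small enough. Their proof invokes Kruskal's theorem, which carries most of the difficulty. This note proves the same result from first principles. The main step transfers dimension from one mode to another by a linear form of Dyson's transform from additive number theory. It needs only the rank–nullity theorem and Lagrange interpolation, and it treats tensors of every order at once. The argument also proves Kruskal's theorem over the reals.

## 1. Introduction

The factors of a tensor model can be interpreted only if the tensor determines them. For the Tucker decomposition this usually fails, even under nonnegativity. Hood & Schein (2026) restore uniqueness by giving the core a canonical polyadic (CP) decomposition whose factor matrices begin with an identity block. They call the model *separable nnCANDELINC*. Their proof combines two cited results: the uniqueness of separable nonnegative matrix factorization (Gillis, 2020), and Kruskal's (1977) theorem as extended to higher orders by Sidiropoulos & Bro (2000).

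Kruskal's theorem has been reproved many times. There are proofs through the permutation lemma (Stegeman & Sidiropoulos, 2007; Landsberg, 2009), induction on the rank (Rhodes, 2010), contraction varieties (Blomenhofer & Lovitz, 2026), and decomposition algorithms (Bhargava et al., 2026; Sivan, 2026). The closest to this note, and in our view the simplest for general order, is that of Lovitz & Petrov (2023). They prove a dimension bound for rank-one tensors using ear decompositions of matroids, and then deduce uniqueness by counting.

We keep their counting argument and replace the proof of the bound with one extremal choice. The tool is the transform of Dyson (1945), adapted to subspaces by Hou et al. (2002) and to coordinatewise products by Mirandola & Zémor (2015, Lemma 3.6) and Beck & Lecouvey (2017). Our contribution is the observation that, after a rescaling, this transform gives the bound directly. We know of no earlier use of it for tensor uniqueness. None of the results cited above is assumed in our proofs.

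## 2. Model and Main Result

**Notation.** Write $[m]=\{1,\dots,m\}$, and let $\otimes$ denote the outer product. A vector is *stochastic* if it is nonnegative with sum one, and a matrix is stochastic if its columns are. The $K\times K$ identity matrix is $\mathrm{Id}_K$.

**The model.** Fix positive integers $N$, $R$, and $K_n\le\min(I_n,R)$ for $n\in[N]$. A parameter $\theta$ consists of a scalar $\lambda>0$, a stochastic vector $\boldsymbol\gamma\in\mathbb R^R$, and stochastic matrices

$$A^{(n)}\in\mathbb R^{I_n\times K_n},\qquad W^{(n)}=[\,\mathrm{Id}_{K_n}\mid W_0^{(n)}\,]\in\mathbb R^{K_n\times R}.$$

The first $K_n$ columns of $W^{(n)}$ are the *latent anchors*. Let $\mathbf m_r^{(n)}$ be the $r$th column of the stochastic matrix $M^{(n)}=A^{(n)}W^{(n)}$. The model tensor is

$$\widehat{\mathcal X}(\theta)=\lambda\sum_{r=1}^R\gamma_r\,\mathbf m_r^{(1)}\otimes\cdots\otimes\mathbf m_r^{(N)}.\tag{1}$$

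This is decomposition (5) of Hood & Schein. The parameter space $\Theta$ is a product of a half-line and simplices, and "almost every" refers to Lebesgue measure on its affine hull.

**Remark 1.** Hood & Schein assume $K_n\le I_n$ in their proofs, and the assumption cannot be dropped. If $I_n<K_n<R$, then $A^{(n)}$ has a nonzero kernel vector, whose entries sum to zero. Adding a small multiple of it to a positive column of $W_0^{(n)}$ leaves (1) unchanged.

**Regular parameters.** Call $\theta$ *regular* if every $\gamma_r$ is positive and, for each $n$, any $K_n$ columns of $M^{(n)}$ are linearly independent. A standard polynomial argument, as in Allman et al. (2009), gives the first lemma.

**Lemma 2.1.** *Almost every $\theta\in\Theta$ is regular.*

**Minimal vanishing sums.** Nonzero tensors $\mathcal Z_1,\dots,\mathcal Z_m$, with $m\ge 2$, form a *minimal vanishing sum* if they add up to zero and no nonempty proper subfamily does.

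**Lemma 2.2.** *Let the real tensors $\mathcal Z_j=\mathbf v_j^{(1)}\otimes\cdots\otimes\mathbf v_j^{(N)}$, $j\in[m]$, form a minimal vanishing sum, and let $d_n=\dim\operatorname{span}\{\mathbf v_1^{(n)},\dots,\mathbf v_m^{(n)}\}$. Then*

$$\sum_{n=1}^N(d_n-1)\le m-2.$$

This statement goes back to a conjecture of Lovitz (2018) and follows from Corollary 10 of Lovitz & Petrov (2023). The simplification lies in its proof. We move dimension into the first mode for as long as possible, and find that every other mode is then one-dimensional.

**Theorem 2.3** (Hood & Schein, 2026). *Suppose $2R\le\sum_{n=1}^NK_n-N+1$. Let $\theta$ be regular, and let $\tilde\theta\in\Theta$ be any parameter with $\widehat{\mathcal X}(\tilde\theta)=\widehat{\mathcal X}(\theta)$. Then there are permutation matrices $\Pi,P^{(1)},\dots,P^{(N)}$ such that, for all $n$,*

$$\tilde\lambda=\lambda,\qquad\tilde{\boldsymbol\gamma}=\Pi^\top\boldsymbol\gamma,\qquad\tilde A^{(n)}=A^{(n)}P^{(n)},\qquad\tilde W^{(n)}=P^{(n)\top}W^{(n)}\Pi.$$

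*In particular, (1) is unique up to permutation for almost every $\theta$.*

The competitor $\tilde\theta$ need not be regular. To prove the theorem, we subtract the two decompositions and split the difference into minimal vanishing sums. Lemma 2.2 forces each to consist of one term from either side. The columns of $A^{(n)}$ are then the vertices of the convex hull of the columns of $M^{(n)}$, as usual for separable factorizations (Gillis, 2020). Appendix A contains all proofs.

## 3. Example and Comparison

### 3.1. A Worked Example

Fourth differences annihilate cubic polynomials. With $\mathbf v_t=(1,t)^\top$, this gives the minimal vanishing sum

$$\mathbf v_0^{\otimes3}-4\mathbf v_1^{\otimes3}+6\mathbf v_2^{\otimes3}-4\mathbf v_3^{\otimes3}+\mathbf v_4^{\otimes3}=0.$$

In each mode, the rows of $[\mathbf v_0\cdots\mathbf v_4]$ span the functions $1$ and $t$ on five points. The exchange (3) of Appendix A, applied to mode 2 with $e=t$ and then to mode 3 with $e=t^2$, changes the dimensions of these three spaces as follows:

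$$(2,2,2)\to(3,1,2)\to(4,1,1).$$

The first space ends as the cubics, which form exactly the hyperplane orthogonal to $(1,-4,6,-4,1)$. Lemma 2.2 therefore holds with equality here. Its sharpness is known (Lovitz & Petrov, 2023, Section 6).

### 3.2. Comparison with Earlier Proofs

A complete version of Hood & Schein's argument must include a proof of Kruskal's theorem for order $N$.

- The permutation-lemma proofs, and that of Blomenhofer & Lovitz, recover each factor matrix separately and then show that the permutations agree. Like Rhodes's induction, they treat order three, so a further reduction is needed.
- Sivan treats all orders using alternating contractions, a theorem of Lovász on generic sections, and a spectral argument.
- Lovitz & Petrov treat all orders by reducing to two modes. They construct an ear decomposition of a connected matroid and prove separate rank estimates for the first ear and for later ears.

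The proof below uses one rescaling and one maximal choice in place of these constructions. It needs no matroid theory, no reduction of the order, and no alignment of permutations across modes.

The saving does not come from a weaker statement. Step 1 of the proof of Theorem 2.3 uses neither nonnegativity nor anchors, so with $K_n$ read as Kruskal ranks it proves Kruskal's theorem for real tensors of any order.

## 4. Conclusion

The uniqueness of separable nnCANDELINC follows from an elementary bound on minimal vanishing sums, a count, and the fact that a simplex determines its vertices. It holds at every regular parameter and against every competitor in the model.

## A. Proofs

Both lemmas use the fact that the zero set of a nonzero real polynomial has measure zero.

**Proof of Lemma 2.1.**

Almost every $\boldsymbol\gamma$ is positive. Fix a mode, drop its index, and let $J\subseteq[R]$ have size $K$. The columns of $M$ indexed by $J$ are independent exactly when the polynomial $\det(M_J^\top M_J)$ is nonzero.

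Take $A$ to be the first $K$ columns of $\mathrm{Id}_I$, and fill the non-anchor columns of $W_J$ with the unit vectors missing from its anchor columns. Then $W_J$ is a permutation matrix and the determinant equals $1$. The polynomial is therefore nonzero almost everywhere. There are finitely many modes and sets $J$, so the lemma follows. ∎

**Proof of Lemma 2.2.**

We regard vectors in $\mathbb R^m$ as functions on $[m]$ and multiply them pointwise. Write $\mathbf 1_S$ for the indicator of $S$, and $\mathbf 1=\mathbf 1_{[m]}$.

*Step 1: rescale.* For each nonempty $S\subsetneq[m]$, the polynomial $\sum_{j\in S}\prod_n\mathbf u_n^\top\mathbf v_j^{(n)}$ in $(\mathbf u_1,\dots,\mathbf u_N)$ is nonzero, because its coefficients are the entries of $\sum_{j\in S}\mathcal Z_j$. Fix a point at which none of these polynomials vanishes. Put $c_j=\prod_n\mathbf u_n^\top\mathbf v_j^{(n)}$ and $L(f)=\sum_jc_jf(j)$. Then

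$$L(\mathbf 1_S)\ne0\quad\text{for every nonempty }S\subsetneq[m].\tag{2}$$

In particular each $c_j\ne0$, so we may divide each $\mathbf v_j^{(n)}$ by $\mathbf u_n^\top\mathbf v_j^{(n)}$. After this rescaling,

$$\mathbf u_n^\top\mathbf v_j^{(n)}=1\qquad\text{and}\qquad\sum_jc_j\,\mathbf v_j^{(1)}\otimes\cdots\otimes\mathbf v_j^{(N)}=0.$$

Hence the row spaces $C_n\subseteq\mathbb R^m$ of the matrices $[\mathbf v_1^{(n)}\cdots\mathbf v_m^{(n)}]$ satisfy:

- (a) $\mathbf 1\in C_n$ for every $n$;
- (b) $L(f_1\cdots f_N)=0$ whenever $f_n\in C_n$ for every $n$;
- (c) $\sum_n\dim C_n=\sum_nd_n$.

*Step 2: exchange.* Among all tuples of subspaces of $\mathbb R^m$ satisfying (a)–(c), let $(C_1,\dots,C_N)$ now denote one with $\dim C_1$ largest. Given $n\ge2$ and $e\in C_1$, replace $C_1$ and $C_n$ by

$$C_1'=C_1+eC_n,\qquad C_n'=\{h\in C_n: eh\in C_1\}.\tag{3}$$

Property (a) persists because $e\mathbf 1\in C_1$. Property (b) persists because, for $f\in C_1$, $g\in C_n$ and $h\in C_n'$,

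$$(f+eg)h=fh+(eh)g,$$

and each summand is an element of $C_1$ times an element of $C_n$. Property (c) persists by rank–nullity, since $g\mapsto eg+C_1$ maps $C_n$ onto $C_1'/C_1$ with kernel $C_n'$.

Maximality forces $C_1'=C_1$. As $e$ was arbitrary, $C_1$ is closed under multiplication by elements of $C_n$.

*Step 3: interpolate.* By (a) and (b), $L$ vanishes on $C_1$. Let $g\in C_n$ with $n\ge2$, and let $S=\{j:g(j)=g(1)\}$. Then

$$\mathbf 1_S=\mathbf 1\cdot\prod_{j\notin S}\frac{g-g(j)\mathbf 1}{g(1)-g(j)}\in C_1,$$

because $\mathbf 1\in C_1$ and every other factor lies in $C_n$. So $L(\mathbf 1_S)=0$, and (2) gives $S=[m]$. Thus $g$ is constant, and $\dim C_n=1$ for all $n\ge2$.

Since $L\ne0$, we also have $\dim C_1\le m-1$. By (c),

$$\sum_n(d_n-1)=\dim C_1-1\le m-2.\qquad∎$$

**Proof of Theorem 2.3.**

*Step 1: match the rank-one terms.* List the $R$ terms of (1) for $\theta$, together with the negatives of the nonzero terms for $\tilde\theta$. These nonzero tensors add up to zero. Partition the list into minimal vanishing sums by repeatedly removing a smallest nonempty subfamily with sum zero.

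Consider a part with $p$ terms from $\theta$ and $q$ from $\tilde\theta$. We claim that $q>p$ unless $p=q=1$. For $p\le1$ this follows from $p+q\ge2$. For $p\ge2$, regularity gives $d_n\ge\min(K_n,p)$ for this part, so Lemma 2.2 yields

$$p+q-2\;\ge\;\sum_n\min(K_n-1,\,p-1)\;\ge\;\frac{p-1}{R-1}\sum_n(K_n-1)\;>\;2(p-1).$$

The middle inequality holds because $K_n-1$ and $p-1$ both lie in $[0,R-1]$. The last holds because $\sum_n(K_n-1)\ge2R-1$ by hypothesis. Hence $q>p$, as claimed.

Over all parts, the numbers $p$ add up to $R$ and the numbers $q$ add up to at most $R$. So every part has $p=q=1$, and there is a permutation $\pi$ of $[R]$ with

$$\tilde\lambda\tilde\gamma_r\bigotimes_n\tilde{\mathbf m}_r^{(n)}=\lambda\gamma_{\pi(r)}\bigotimes_n\mathbf m_{\pi(r)}^{(n)}\qquad\text{for all }r\in[R].\tag{4}$$

*Step 2: read off the parameters.* Summing all entries of (4) gives $\tilde\lambda\tilde\gamma_r=\lambda\gamma_{\pi(r)}>0$, and summing this over $r$ gives $\tilde\lambda=\lambda$. Summing (4) over every tensor index except the $n$th then gives $\tilde{\mathbf m}_r^{(n)}=\mathbf m_{\pi(r)}^{(n)}$. Thus $\tilde{\boldsymbol\gamma}=\Pi^\top\boldsymbol\gamma$ and $\tilde M^{(n)}=M^{(n)}\Pi$ for a single permutation matrix $\Pi$.

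Fix a mode and drop its index. The columns of $M=[A\mid AW_0]$ have the same convex hull as those of $A$, and likewise for $\tilde M$ and $\tilde A$. So the columns of $A$ and of $\tilde A$ have the same convex hull.

The $K$ columns of $A$ are independent by regularity, so they are $K$ distinct vertices of this hull. Each must occur among the $K$ columns of $\tilde A$. Hence $\tilde A=AP$ for a permutation matrix $P$. Finally, $AP\tilde W=\tilde M=AW\Pi$ and $A$ is injective, so $\tilde W=P^\top W\Pi$.

By Lemma 2.1, this conclusion holds for almost every $\theta$. ∎
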